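\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\nwj}{I_{\mathrm{NWJ}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Variance Limits for All Lower-Bound\\ Estimators of Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational lower bounds on mutual information (MI) become noisy when the information is large. Song and Ermon proved that the NWJ estimator of a KL divergence $D$, with the optimal critic and $n$ negative samples, has variance at least $(e^D-1)/n$. We prove this inequality for \emph{every} estimator that is a lower bound in expectation and is tight at the given distributions. We then determine how much variance a looser bound can save, up to an additive $1/2$. When only $n$ paired samples are available, we find the least variance of a tight lower bound on MI within a factor of four, for every joint distribution. Its exponential term decays as $n^{-2}$. For paired samples and loose bounds, exponential variance persists for deterministic encoders and strongly correlated Gaussians, but it can disappear for other distributions.
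\end{abstract}

\section{Introduction}

Many learning objectives are written in terms of the mutual information (MI) between high dimensional variables. The usual way to evaluate them is to average a variational lower bound over a mini-batch \citep{nwj,mine,cpc,poole}. The known bounds are either loose or noisy when the MI is large.

\citet{song} explained the noise for the NWJ and MINE estimators: at the optimal critic, the partition function estimate has variance exponential in the MI. Their theorem concerns two formulas, one critic and independently drawn negative samples. It leaves open whether a different formula, a slightly suboptimal critic, or reuse of the samples in a batch could remove the problem.

In this paper we study all estimators whose expectation is a lower bound. First, in the sampling model of Song and Ermon, we show that an estimator that falls $\eps$ nats short of a divergence $D$ has variance at least $e^{-2\eps-2}(e^D-1)/n-1/2$. The precise form of this bound is sharp and reduces to theirs at $\eps=0$. Second, for a batch of $n$ pairs, we show that every tight lower bound on an MI of $I$ nats has variance at least $(e^I-1)/(2n(n-1))$. Third, we bound the variance of loose bounds on paired samples in terms of the information that the two variables have in common. An example shows that the MI alone cannot give such a bound.

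We complement these limits with estimators based on square roots of the density ratio. With independent negative samples, a critic of this kind makes NWJ nearly optimal among all lower bounds, for every pair of distributions.

\section{Background and Related Work}

\subsection{Notations}
All spaces are standard Borel and logarithms are natural. We fix $P\ll Q$ and write
\[
r^\star=\frac{\mathrm dP}{\mathrm dQ},\qquad D=\KL(P\Vert Q),\qquad V=\Var_P[\log r^\star],\qquad \chi^2=\chi^2(P\Vert Q)=\Var_Q[r^\star].
\]
We assume $0<D<\infty$; $V$ and $\chi^2$ may be infinite. For MI, $P$ is the law of $Z=(X,Y)$, $Q=P_X\otimes P_Y$, and we write $I$ for $D$. The MI of another joint law $P'$ is $I(P')$. Norms and inner products are those of $L^2(P^k)$ for the appropriate $k$.

\subsection{Variational estimators and their variance}

A \emph{critic} is a measurable function $r\ge0$.

\begin{lemma}[\citet{nwj}]\label{lem:nwj}
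For every critic, $\nwj(r):=\E_P[\log r]+1-\E_Q[r]\le D$, with equality at $r=r^\star$.
\end{lemma}

The NWJ estimator replaces both expectations by sample averages. As usual, its expectation is taken term by term and is $-\infty$ if $\E_Q[r]=\infty$. MINE \citep{mine} uses $-\log\E_Q[r]$ in place of $1-\E_Q[r]$. The result that we improve is the following.

\begin{lemma}[\citet{song}, Theorem 2]\label{lem:se}
We have $\chi^2\ge e^D-1$. If $\chi^2<\infty$ and $Q_n$ is the empirical measure of $n$ independent draws from $Q$, then
\[
\Var[\E_{Q_n}[r^\star]]\ge\frac{e^D-1}{n},\qquad \lim_{n\to\infty}n\Var[\log\E_{Q_n}[r^\star]]\ge e^D-1,
\]
where the limit is the asymptotic variance given by the delta method.
\end{lemma}

Later variance bounds that we know of also treat one objective at a time. \citet{wunder} and \citet{federici} state the bound for a general critic, in terms of the divergence of its Gibbs measure from $Q$. \citet{lee} prove an asymptotic analogue for the optimal R\'enyi critic. Plug-in estimators avoid the partition function, but they are not lower bounds \citep{letizia,ryu}.

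The closest result about all estimators is due to \citet{ms}. They show that a distribution-free \emph{high-confidence} lower bound rarely exceeds $\log n$ for KL divergence, or $2\log n+5$ for MI. Through Chebyshev's inequality this yields only a worst-case variance that is quadratic in the excess over these thresholds. Our bounds are exponential and hold at each given distribution. We do build on their two ideas, moving $Q$ towards $P$ and hiding a loss of information behind the birthday bound.

Our basic tool is a consequence of the Cauchy--Schwarz inequality. Its use for bias-variance trade-offs is developed by \citet{dsh}.

\begin{lemma}[\citet{hammersley,chapman}]\label{lem:hcr}
If $F\in L^2(R)$ and $\chi^2(R'\Vert R)<\infty$, then $F\in L^1(R')$ and $(\E_{R'}[F]-\E_R[F])^2\le\Var_R[F]\,\chi^2(R'\Vert R)$.
\end{lemma}

\section{Variational estimators as lower bounds in expectation}

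An estimator $\hat I$ is a measurable function of a batch, and possibly of independent randomness, with values in $[-\infty,\infty)$. We consider two kinds of batches.
\begin{itemize}
\item A \emph{two-sample} batch has $m$ draws from $P$ and $n$ draws from $Q$, all independent. The target is $\KL(P\Vert Q)$. This is the model of Lemma~\ref{lem:se}.
\item A \emph{paired} batch has $n\ge2$ independent draws $Z_i=(X_i,Y_i)$ from $P$. The target is $I(P)$.
\end{itemize}

\begin{definition}
$\hat I$ is a \emph{lower-bound estimator} if its expectation is at most the target for every choice of the data distributions under which it is integrable. Its \emph{gap} at the true distributions is $\eps=D-\E[\hat I]$. It is \emph{tight} if $\eps=0$.
\end{definition}

Unmarked means and variances refer to the true distributions. The estimator may be designed with full knowledge of them, just as $r^\star$ is. The class contains NWJ, CPC \citep{cpc} and the interpolated bounds of \citet{poole}, with any fixed or independently trained critic. In particular it contains the \emph{all-pairs} NWJ estimator used in practice,
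\begin{equation}\label{eq:pairs}
\hat I_r=\frac1n\sum_{i}\log r(X_i,Y_i)+1-\frac1{n(n-1)}\sum_{i\ne j}r(X_i,Y_j).
\end{equation}
An estimator that uses a two-sample batch but is valid only for MI is a paired estimator with $m+2n$ pairs. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering\small
\caption{Variance of lower-bound estimators. ``Flat'' means that $r^\star$ is constant $P$-almost surely. The ranges of $s$ and $\eps$ are given in Theorems~\ref{thm:two} and~\ref{thm:sqrt}.}\label{tab}
\begin{tabular}{llll}
\toprule
Batch & Gap & Every estimator: at least & NWJ: at most\\\midrule
Two-sample & $s-1-\log s$ & $\frac{s^2(e^D-1)}{n}-\frac{(1-s)^2}{2}$ & $\frac{s^2(e^D-1)}{n}$ (flat case)\\[5pt]
Paired & $0$ & $\frac Vn+\frac{\chi^2}{2n(n-1)}$ & $\frac Vn+\frac{2\chi^2}{n(n-1)}$\\[5pt]
Paired, $Y=f(X)$ & $\le\eps$ & $\frac{e^{I-2\eps-12}}{n^2}-1$ & $\frac{(\sqrt V+1)^2}{n}+\frac{2e^{I-2\eps+\sqrt V/2}}{n(n-1)}$\\
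\bottomrule
\end{tabular}
\end{table}

\section{Limitations of all lower-bound estimators}\label{sec:limits}

\subsection{Two-sample estimators have exponential variance}

Our main theorem removes the restrictions on the formula and on the critic from Lemma~\ref{lem:se}. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:two}
Let $\hat I$ be a two-sample lower-bound estimator with gap $\eps$. If $s\in[e^{-D/2},1]$ and $\eps\le s-1-\log s$, then for all $m$ and $n$,
\begin{equation}\label{eq:two}
\Var[\hat I]\ \ge\ s^2\,\frac{e^D-1}{n}-\frac{(1-s)^2}{2}.
\end{equation}
In particular, every tight lower-bound estimator has variance at least $(e^D-1)/n$.
\end{theorem}

The first term is exact for every $s$ and $D$. If $r^\star$ is flat, NWJ with the critic $sr^\star$ has gap $s-1-\log s$ and variance $s^2(e^D-1)/n$.

Estimators such as MINE and SMILE \citep{song} can be biased upwards. For them the theorem gives a trade-off at finite $n$.

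\begin{corollary}\label{cor:bias}
Let $n\ge2$. Suppose that the mean of a two-sample estimator never exceeds the target by more than $\beta$, and equals $D-\eps$ at $(P,Q)$. Then
\[
\Var[\hat I]\ge e^{-2(\eps+\beta+1)}\,\frac{e^D-1}{n}-\frac12 .
\]
\end{corollary}

\subsection{Tight paired estimators have variance of order $V/n+\chi^2/n^2$}

The proof of Theorem~\ref{thm:two} moves $Q$ while keeping $P$ fixed. This is impossible for paired batches, where $P$ determines $Q$. The obstruction now comes from the curvature of $P'\mapsto I(P')$, in the manner of a second-order \citet{bhatt} bound. The negative eigenvalues of the Hessian are the negatives of the canonical correlations of $X$ and $Y$, whose squares sum to $\chi^2$ \citep{lancaster}. A tight lower bound must bend at least as much in each of these directions, and each direction costs variance.

\begin{theorem}\label{thm:tight}
For every $P$ and $n\ge2$, every tight paired lower-bound estimator satisfies
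\begin{equation}\label{eq:tight}
\Var[\hat I]\ \ge\ \frac Vn+\frac{\chi^2}{2n(n-1)}\ \ge\ \frac{e^I-1}{2n(n-1)}.
\end{equation}
The estimator $\hat I_{r^\star}$ is tight and has variance at most $V/n+2\chi^2/(n(n-1))$.
\end{theorem}

Neither of the constants $1/2$ and $2$ can be improved.

\begin{proposition}\label{prop:const}
(i) If $P$ has full support on a finite product space, there are tight paired lower-bound estimators with variance $V/n+\chi^2/(2n(n-1))+O(n^{-3})$ as $n\to\infty$.

(ii) If $X=Y$ is uniform on $K$ symbols and $n=2$, every tight paired lower-bound estimator has variance at least $(1-1/K)^2\cdot2\chi^2/(n(n-1))$.
\end{proposition}

\subsection{Loose paired estimators are limited by common information}

One might expect Theorem~\ref{thm:tight} to survive a small gap, as Theorem~\ref{thm:two} does. In general it does not.

\begin{proposition}\label{prop:graph}
For all $I_0,\eta>0$ there are a law $P$ on a finite space with $|I(P)-I_0|\le\eta$ and a paired lower-bound estimator with $n=2$ whose gap and variance at $P$ are at most $\eta$.
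\end{proposition}

A bound for positive gaps must therefore use more about $P$ than its MI. Let $W$ be any random variable defined jointly with $Z\sim P$, and let $P_w$ be the law of $Z$ given $W=w$. Put
\[
\Delta(W)=I-I(X;Y\mid W),\qquad I_2(W;Z)=\E\log\bigl(1+\chi^2(P_W\Vert P)\bigr).
\]
Thus $\Delta(W)$ is the dependence that $W$ explains, and $I_2$ is an order-two version of $I(W;Z)$.

\begin{theorem}\label{thm:loose}
Let $\hat I$ be a paired lower-bound estimator with gap $\eps$. For every $W$,
\begin{align}
\max(\Var[\hat I],1)&\ge\frac{\exp\bigl(2\Delta(W)-I_2(W;Z)-2\eps-12\bigr)}{n^2},\label{eq:loose2}\\
\max(\Var[\hat I],1)&\ge\frac{\exp\bigl(2\Delta(W)-I(W;Z)-2\eps-17\bigr)}{(I(W;Z)+3)^3\,n^2}.\label{eq:loose1}
\end{align}
\end{theorem}

The proof replaces $P$ by a random mixture of the laws $P_w$, as in the codebook construction of \citet{wyner}. It then applies the $\chi^2$ method for mixtures \citep{ingster}. Optimizing over those $W$ that make $X$ and $Y$ conditionally independent gives the exponent $2I-C$, where $C$ is Wyner's common information. Other choices of $W$ can do better, as they do for Gaussians in Section~\ref{sec:examples}.

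\section{Matching estimators via square-root density ratios}\label{sec:upper}

Theorem~\ref{thm:two} is sharp for flat ratios. The next result shows that for \emph{every} pair $(P,Q)$, no lower bound beats the partition function variance of NWJ by more than $1/2$.

\begin{theorem}\label{thm:opt}
For every two-sample lower-bound estimator $\hat I$ with finite variance, there is a critic $r$ with
\[
\nwj(r)\ge\E[\hat I],\qquad \Var[\E_{Q_n}[r]]\le\Var[\hat I]+\tfrac12,\qquad\Var_P[\log r]\le V.
\]
Either $r=r^\star$, or $r=(\sqrt{\alpha^2+4\mu r^\star}-\alpha)/(2\mu)$ for some $\alpha\in\mathbb R$ and $\mu>0$.
\end{theorem}

The NWJ estimator with this critic has no larger gap than $\hat I$, and total variance at most $\Var[\hat I]+1/2+V/m$. Critics in this family grow like $\sqrt{r^\star}$. For paired batches we use a simpler critic of the same shape. It combines two known devices, clipping \citep{song} and raising importance weights to a power \citep{korba}.

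\begin{theorem}\label{thm:sqrt}
Let $V<\infty$, $\eps\ge\sqrt V/4$ and $\lambda^2=e^{I-2\eps+\sqrt V/2}$. For $r=\min(r^\star,\lambda\sqrt{r^\star})$, the estimator \eqref{eq:pairs} has gap at most $\eps$, and
\[
\Var[\hat I_r]\le\frac{(\sqrt V+1)^2}{n}+\frac{2e^{I-2\eps+\sqrt V/2}}{n(n-1)}.
\]
\end{theorem}

\section{Examples}\label{sec:examples}

We apply the paired bounds to the two kinds of tasks used by \citet{song}. Let $n^*(\eps)$ be the least $n\ge2$ for which some paired lower-bound estimator has gap at most $\eps$ and variance at most $1$.

\subsection{Multivariate Gaussians}

Let $(X,Y)$ consist of $d$ independent standard Gaussian pairs with correlation $\rho\in(0,1)$. Then $I=-\frac d2\log(1-\rho^2)$, $V=d\rho^2$ and $\chi^2=e^{2I}-1$.

\begin{corollary}\label{cor:gauss}
Every paired lower-bound estimator with gap $\eps$ has $\max(\Var[\hat I],1)\ge e^{I-2\eps-d-12}/n^2$. If $\rho>1/2$, then also
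\[
\max(\Var[\hat I],1)\ge\frac{e^{d\gamma(\rho)-2\eps-17}}{(2I+3)^3n^2},\qquad\gamma(\rho)=\frac12\log\frac{27}{16(1-\rho)(1+\rho)^3}>0.
\]
\end{corollary}

For fixed $d$ and $\rho\to1$, Theorem~\ref{thm:tight} gives $n^*(0)=\Theta(e^{I})$. Corollary~\ref{cor:gauss} and Theorem~\ref{thm:sqrt} give $n^*(\eps)=\Theta(e^{I/2-\eps})$ for $\sqrt d/4\le\eps\le I/2$, with constants depending only on $d$. A bounded gap thus reduces the required batch size to its square root, and no further.

\subsection{Deterministic encoders}

Let $Y=f(X)$ be discrete, as when $Y$ is a masked copy of a digital image $X$. Take $W=Y$. Then $\Delta(W)=I$ and $1+\chi^2(P_y\Vert P)=1/P_Y(y)$, so $I_2(W;Z)=H(Y)=I$. Inequality~\eqref{eq:loose2} becomes
\[
\max(\Var[\hat I],1)\ge e^{I-2\eps-12}/n^2.
\]
With Theorem~\ref{thm:sqrt}, this gives $\log n^*(\eps)=I/2-\eps+O(1+\sqrt V)$ for $\sqrt V/4\le\eps\le I/2$.

\section{Discussion}

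The variance found by Song and Ermon is the price of being a lower bound. With independent negative samples, NWJ with the right critic is close to optimal at every gap. With paired samples, all-pairs NWJ is within a factor of four of the best tight bound.

Our account of loose paired estimators is incomplete. We do not know whether the exponent in Theorem~\ref{thm:loose} is optimal in general, and we obtain no exponential bound for Gaussians with $\rho\le1/2$ and $\eps>0$. Our upper bounds also assume that the critic is given, as Lemma~\ref{lem:se} does. They do not include the cost of learning it.

\appendix
\section{Proofs}\label{app}

In all lower bounds we may assume that $\hat I$ is square integrable. We write $\sigma^2=\Var[\hat I]$.

\subsection{Proofs in Section~\ref{sec:limits}}

\begin{lemma}\label{lem:shift}
Let $\hat I$ be a two-sample lower-bound estimator and $c,\delta>0$. If $\chi^2(Q'\Vert Q)\le c$ and $\E[\hat I]\ge\KL(P\Vert Q')+\delta$, then $\sigma^2>\delta^2/(nc)-\delta^2/2$.
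\end{lemma}

\begin{proof}
The $\chi^2$ divergence of $P^m\otimes Q'^n$ from $P^m\otimes Q^n$ is at most $(1+c)^n-1\le e^{nc}-1$. Under the first law $\hat I$ is integrable, so its mean is at most $\KL(P\Vert Q')$. Lemma~\ref{lem:hcr} gives $\sigma^2\ge\delta^2/(e^{nc}-1)$. Finally, $\frac1{e^x-1}+\frac12=\frac12\coth\frac x2>\frac1x$ for $x>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Suppose first that $s<1$. Put
\[
b=\E_Q[\sqrt{r^\star}]\in(0,1),\qquad u=\frac1s-1\le e^{D/2}-1,\qquad t=\frac{u}{e^{D/2}-b}\in(0,1].
\]
Then $q=1+t(\sqrt{r^\star}-b)$ is positive and has $Q$-mean one. Let $\mathrm dQ'=q\,\mathrm dQ$. The identity
\[
(e^{D/2}-b)^2-(e^D-1)(1-b^2)=(be^{D/2}-1)^2
\]
shows that
\[
\chi^2(Q'\Vert Q)=t^2(1-b^2)\le\frac{u^2}{e^D-1}=:c.
\]
The function $x\mapsto\log(1-tb+te^{x/2})$ is convex. Jensen's inequality at $x=\log r^\star$ gives
\[
\E_P[\log q]\ge\log(1-tb+te^{D/2})=\log(1+u)=-\log s.
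\]
Hence $\KL(P\Vert Q')\le D+\log s$, while $\E[\hat I]\ge D+\log s+1-s$. Lemma~\ref{lem:shift} with $\delta=1-s=su$ gives \eqref{eq:two}.

If $s=1$, then $\eps=0$. So \eqref{eq:two} holds for all $s\in[e^{-D/2},1)$, and we let $s\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
$\hat I-\beta$ is a lower-bound estimator with gap $\eps+\beta\ge0$. Let $s=e^{-1-\eps-\beta}$, so that $s-1-\log s\ge\eps+\beta$. If $s\ge e^{-D/2}$, apply Theorem~\ref{thm:two}. Otherwise the claimed bound is less than $1/n-1/2\le0$.
\end{proof}

For paired batches we use the decomposition of \citet{hoeffding}. Let $(n)_k=n(n-1)\cdots(n-k+1)$. Every symmetric $\hat I\in L^2(P^n)$ can be written as
\begin{equation}\label{eq:hoeff}
\hat I=\E[\hat I]+\sum_{k=1}^n\frac1{(n)_k}\sum_{i_1<\dots<i_k}g_k(Z_{i_1},\dots,Z_{i_k}),
\end{equation}
where $g_k\in L^2(P^k)$ is symmetric and has mean zero in each argument. The summands are orthogonal. For a law $\mathrm dP'=(1+h)\,\mathrm dP$ with $h$ bounded, it follows that
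\begin{equation}\label{eq:meanvar}
\sigma^2=\sum_{k=1}^n\frac{\|g_k\|^2}{k!\,(n)_k},\qquad \E_{P'}[\hat I]=\E[\hat I]+\sum_{k=1}^n\frac{\ip{g_k}{h^{\otimes k}}}{k!}.
\end{equation}

\begin{lemma}\label{lem:pairs}
Let $r\in L^2(Q)$ and $\log r\in L^2(P)$. With $r_X(x)=\E_{P_Y}[r(x,Y)]$ and $r_Y(y)=\E_{P_X}[r(X,y)]$,
\[
\Var[\hat I_r]\le\frac{\Var_P[\log r-r_X-r_Y]}{n}+\frac{2\Var_Q[r]}{n(n-1)}.
\]
\end{lemma}

\begin{proof}
For \eqref{eq:pairs}, $g_1$ is the centered version of $\log r-r_X-r_Y$, and $g_k=0$ for $k\ge3$. The kernel $g_2$ is an orthogonal projection of $2\E_Q[r]-r(x,y')-r(x',y)$. Thus $\|g_2\|^2\le4\Var_Q[r]$, and \eqref{eq:meanvar} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The upper bound follows from Lemma~\ref{lem:pairs}, because $r^\star_X=r^\star_Y=1$.

For the lower bound, average $\hat I$ over its own randomness and over permutations of the batch. This preserves its means and does not increase its variance, so we may use \eqref{eq:hoeff}.

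\emph{Step 1: comparing derivatives.} Let $h$ be bounded with $\E_P[h]=0$, and let $\mathrm dP_t=(1+th)\,\mathrm dP$ for small $|t|$. Put $h_X=\E_P[h\mid X]$ and $h_Y=\E_P[h\mid Y]$. The density of $P_t$ with respect to the product of its marginals is $r^\star(1+th)/((1+th_X)(1+th_Y))$. Since $(1+x)\log(1+x)=x+x^2/2+O(x^3)$,
\begin{equation}\label{eq:taylor}
I(P_t)=I+t\,\E_P[h\log r^\star]+\frac{t^2}2\bigl(\|h\|^2-\|h_X\|^2-\|h_Y\|^2\bigr)+O(t^3).
\end{equation}
The function $I(P_t)-\E_{P_t}[\hat I]$ is nonnegative and vanishes at $t=0$. So its linear coefficient is zero and its quadratic coefficient is nonnegative. By \eqref{eq:meanvar}, the first fact says that $\E_P[h(g_1-\log r^\star)]=0$ for every such $h$. Hence $g_1=\log r^\star-I$ and $\|g_1\|^2=V$. The second fact says that
\begin{equation}\label{eq:hess}
\ip{g_2}{h\otimes h}\le\|h\|^2-\|h_X\|^2-\|h_Y\|^2.
\end{equation}

\emph{Step 2: the directions of negative curvature.} Take finite $\sigma$-algebras $\mathcal F$ and $\mathcal G$ on the spaces of $X$ and $Y$. Consider the form $\E_P[u(X)v(Y)]$ on centered $\mathcal F$-measurable $u$ and centered $\mathcal G$-measurable $v$. Its singular value decomposition gives bounded orthonormal families $(u_k)$ and $(v_k)$ with $\ip{u_k}{v_l}=c_k\mathbf 1\{k=l\}$ and $c_k\ge0$. The functions
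\[
e_k=\frac{u_k+v_k}{\sqrt{2(1+c_k)}}
\]
are bounded, centered and orthonormal. Moreover $\|(e_k)_X\|^2\ge\ip{e_k}{u_k}^2=(1+c_k)/2$, and likewise for $Y$. So \eqref{eq:hess} gives $\ip{g_2}{e_k\otimes e_k}\le-c_k$. By Bessel's inequality,
\[
\|g_2\|^2\ge\sum_kc_k^2=\Var_Q\bigl[\E_Q[r^\star\mid\mathcal F\otimes\mathcal G]\bigr].
\]
The equality is Parseval's identity in $L^2(Q)$, since $\E_Q[r^\star uv]=\E_P[uv]$ and $\E_Q[r^\star u]=\E_Q[r^\star v]=0$.

Let $\mathcal F$ and $\mathcal G$ increase to the Borel $\sigma$-algebras. Martingale convergence and Fatou's lemma give $\|g_2\|^2\ge\chi^2$. The first two terms of the variance in \eqref{eq:meanvar}, together with $\chi^2\ge e^I-1$, prove \eqref{eq:tight}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:const}]
(i) Use Step 2 above with the full $\sigma$-algebras, completing $(u_k)$ and $(v_k)$ to singular bases. On centered functions, the map $h\mapsto h_X+h_Y$ equals $\sum_k u_k\otimes u_k+\sum_k v_k\otimes v_k$. The planes spanned by the pairs $(u_k,v_k)$ and the unpaired basis vectors are mutually orthogonal. On such a plane the eigenvalues are $1\pm c_k$, and $e_k$ belongs to $1+c_k$. All remaining eigenvalues are $0$ or $1$. Hence $g_2=-\sum_kc_k\,e_k\otimes e_k$ satisfies \eqref{eq:hess}, and $\|g_2\|^2=\chi^2$.

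Every law has the form $\mathrm dP'=(1+h)\,\mathrm dP$. The function $I(P')$ is smooth near $h=0$ and bounded on the compact simplex. With $T_3$ its cubic Taylor term, there is therefore a constant $A$ such that for all $P'$,
\[
I(P')\ge I+\ip{\log r^\star-I}{h}+\tfrac12\ip{g_2}{h\otimes h}+T_3(h)-A\|h\|^4.
\]
Write the last two terms as $\ip{g_3}{h^{\otimes3}}/3!$ and $\ip{g_4}{h^{\otimes4}}/4!$, with symmetric kernels centered in each argument. For $n\ge4$, define $\hat I$ by \eqref{eq:hoeff} with mean $I$, $g_1=\log r^\star-I$, these three kernels and no others. By \eqref{eq:meanvar} it is a tight lower-bound estimator with the stated variance.

(ii) Here $\chi^2=K-1$, and $g_1=0$ by Step 1. Conditioning $P$ on $X\ne j$ corresponds to $h_j=(1-K\mathbf 1\{x=j\})/(K-1)$ and gives MI $\log(K-1)$. By \eqref{eq:meanvar}, $\ip{g_2}{h_j\otimes h_j}\le2\log(1-1/K)\le-2/K$. The average of $h_j\otimes h_j$ over $j$ is $(K\mathbf 1\{x=x'\}-1)/(K-1)^2$, whose norm is $(K-1)^{-3/2}$. By Cauchy--Schwarz, $\sigma^2\ge\|g_2\|^2/4\ge(K-1)^3/K^2$.
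\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
Let $p=e^{-I_0}$, $\delta=\eta/3$ and $k=\lceil2(\delta p)^{-2}\log K\rceil$, where $K\to\infty$. Draw a $K\times K$ matrix $A$ of independent Bernoulli$(p)$ entries. By Hoeffding's inequality, the probability that some $k\times k$ submatrix has average above $(1+\delta)p$ is at most $K^{2k}e^{-2\delta^2p^2k^2}\le K^{-2k}$. With probability tending to one, all row and column sums are also $(1+o(1))pK$. Fix a matrix with such sums and no such submatrix. Let $P$ be uniform on its nonzero entries. Then $I(P)=I_0+o(1)$.

Let $P'$ be any law on $\{1,\dots,K\}^2$, with marginals $\mu$ and $\nu$. Draw $k$ rows from $\mu$ and $k$ columns from $\nu$, independently. The average of the $k^2$ selected entries has mean $\mu^\top A\nu$. It is at most $(1+\delta)p$ unless an index repeats, and it is always at most $1$. Therefore
\begin{equation}\label{eq:mix}
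\mu^\top A\nu\le(1+\delta)p+k^2\Bigl(\sum_x\mu_x^2+\sum_y\nu_y^2\Bigr).
\end{equation}
Set $r(x,y)=\delta+A_{xy}/p$ and
\[
\hat I=\log r(X_1,Y_1)-2\delta-\frac{k^2}p\bigl(\mathbf 1\{X_1=X_2\}+\mathbf 1\{Y_1=Y_2\}\bigr).
\]
By \eqref{eq:mix} and Lemma~\ref{lem:nwj}, $\E_{P'}[\hat I]\le\E_{P'}[\log r]+1-\E_{\mu\otimes\nu}[r]\le I(P')$. Under $P$, $\log r$ is a constant larger than $I_0$, and each collision has probability $O(1/K)$. So the gap is at most $2\delta+o(1)$ and the variance is $O(k^4/K)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loose}]
We first prove \eqref{eq:loose2}. We may assume that $I(X;Y\mid W)$ and $I_2(W;Z)$ are finite. Let $f_w=\mathrm dP_w/\mathrm dP$, so that $\E[f_W(z)]=1$ for almost every $z$ and $I_2(W;Z)=2\E\log\|f_W\|$. Put $\bar\sigma=\max(\sigma,1)$ and $\theta=1/(16e\,n\bar\sigma)$.

\emph{Step 1: a random law with small MI.} Let $\ell(w)=\lceil\log\|f_w\|\rceil\in\{0,1,\dots\}$ and $p_\ell=\Pr(\ell(W)=\ell)$. For each $\ell$ with $p_\ell>0$, draw $M_\ell=\lceil p_\ell e^\ell/\theta\rceil$ codewords from the law of $W$ given $\ell(W)=\ell$, and give each the weight $p_\ell/M_\ell$. All draws are independent. List the codewords as $W_j$, with deterministic levels $\ell_j$ and weights $a_j$. Then $a_j\le\theta e^{-\ell_j}$, and $\sum_ja_j\,\mathrm{law}(W_j)=\mathrm{law}(W)$. Define
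\[
P'=\sum_ja_jP_{W_j}.
\]
Since $\log(M_\ell/p_\ell)\le\ell+\log(1/\theta)+\theta e^{-\ell}/p_\ell$, the entropy of the weights satisfies
\[
H(a)=\sum_\ell p_\ell\log\frac{M_\ell}{p_\ell}\le\tfrac12I_2(W;Z)+1+\log\frac1\theta+2\theta.
\]
By the chain rule, conditioning on a discrete variable changes an MI by at most the entropy of that variable. Hence $I(P')\le H(a)+\sum_ja_jI(P_{W_j})$. With $\E_c$ denoting expectation over the codewords,
\begin{equation}\label{eq:smallmi}
\E_c[I(P')]\le I(X;Y\mid W)+\tfrac12I_2(W;Z)+1+\log\frac1\theta+2\theta.
\end{equation}

\emph{Step 2: moments of the perturbation.} We have $\mathrm dP'/\mathrm dP=1+h$, where
\[
h=\sum_j\xi_j,\qquad\xi_j=a_j(f_{W_j}-\E_cf_{W_j}).
\]
The $\xi_j$ are independent and centered. Also $|\xi_j|\le\zeta_j:=a_j(f_{W_j}+\E_cf_{W_j})$, where $\|\zeta_j\|\le2\theta$ and $\sum_j\E_c\zeta_j=2$ almost everywhere. For $b\ge1$ let $G_b=\sum_j\E_c[\zeta_j^{\otimes b}]$. If $(\zeta'_l)$ is an independent copy of $(\zeta_j)$, then $0\le\ip{\zeta_j}{\zeta'_l}\le4\theta^2$, so
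\begin{equation}\label{eq:G}
\|G_b\|^2=\sum_{j,l}\E_c\bigl[\ip{\zeta_j}{\zeta'_l}^b\bigr]\le(4\theta^2)^{b-1}\sum_{j,l}\E_c\ip{\zeta_j}{\zeta'_l}=(2^b\theta^{b-1})^2.
\end{equation}

For $1\le k\le n$ let $\Lambda_k=\E_c[h^{\otimes k}]$. Expand it as a sum over tuples $(j_1,\dots,j_k)$, and group the tuples by the partition $\pi$ of $\{1,\dots,k\}$ that records which indices agree. By independence, the expected absolute values of the terms belonging to $\pi$ sum to at most $\prod_{B\in\pi}G_{|B|}(z_B)$. This is finite almost everywhere by \eqref{eq:G}, which justifies the expansion. If $\pi$ has a singleton block, its terms have expectation zero. Otherwise $\pi$ has $i\le k/2$ blocks, and its contribution has norm at most $2^k\theta^{k-i}$.

There are at most $\binom ki i^{k-i}$ partitions with $i$ blocks: choose the least element of each block, then assign the other elements. Since $k\theta/2\le1$,
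\begin{equation}\label{eq:Lk}
\Lambda_1=0,\qquad\|\Lambda_k\|\le2^k\sum_{1\le i\le k/2}\binom ki(i\theta)^{k-i}\le4^k\Bigl(\frac{k\theta}2\Bigr)^{k/2}=(8k\theta)^{k/2}.
\end{equation}

\emph{Step 3: change of measure.} The mixture $R'=\E_c[(P')^n]$ has density $1+\sum_{\emptyset\ne S\subseteq\{1,\dots,n\}}\Lambda_{|S|}(z_S)$ with respect to $P^n$. Since $\int h\,\mathrm dP=0$ and $\int|h|\,\mathrm dP\le2$, Fubini's theorem shows that $\Lambda_k$ has mean zero in each argument. The summands are therefore orthogonal. By \eqref{eq:Lk} and $\binom nk\le(en/k)^k$,
\[
\chi^2(R'\Vert P^n)=\sum_{k=2}^n\binom nk\|\Lambda_k\|^2\le\sum_{k\ge2}(8en\theta)^k=\sum_{k\ge2}(2\bar\sigma)^{-k}\le\frac1{2\bar\sigma^2}.
\]
By Lemma~\ref{lem:hcr}, $\hat I$ is integrable under $R'$, and hence under $(P')^n$ for almost every codebook. The same lemma and the lower-bound property give
\[
I-\eps\le\E_{R'}[\hat I]+2^{-1/2}\le\E_c[I(P')]+2^{-1/2}.
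\]
Insert \eqref{eq:smallmi} and use $1+\log(16e)+2\theta+2^{-1/2}<6$. We obtain
\[
\log(n\bar\sigma)\ge\Delta(W)-\tfrac12I_2(W;Z)-\eps-6,
\]
which is \eqref{eq:loose2}.

\emph{Step 4: passing to Shannon information.} Assume $I(W;Z)<\infty$, and let $N=\lceil\max(\log f_W(Z),0)\rceil$. Since $x\log(1/x)\le1/e$, the negative part of $\log f_W(Z)$ has mean at most $1/e$. So $\E[N]\le I(W;Z)+2$. The geometric law maximizes entropy for a given mean, which gives
\[
H(N)\le1+\log(1+\E[N])\le1+\log(I(W;Z)+3).
\]
Let $\tilde W=(W,N)$. Then $\Delta(\tilde W)\ge\Delta(W)-H(N)$. Given $\tilde W=(w,\nu)$, the density of $Z$ with respect to $P$ is at most $e^\nu/\Pr(N=\nu\mid W=w)$. The squared norm of a density is at most its supremum, so $I_2(\tilde W;Z)\le\E[N]+H(N)$. Applying \eqref{eq:loose2} to $\tilde W$ proves \eqref{eq:loose1}.
\end{proof}

\subsection{Proofs in Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
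For $\mu>0$ and $\alpha\in\mathbb R$ define
\[
q=\frac{\sqrt{\alpha^2+4\mu r^\star}+\alpha}2,\qquad r=\frac{\sqrt{\alpha^2+4\mu r^\star}-\alpha}{2\mu}.
\]
Both are nonnegative and in $L^2(Q)$, and they satisfy $q=\alpha+\mu r$ and $qr=r^\star$. By dominated convergence $\E_Q[q]$ is continuous in $(\alpha,\mu)$. As a function of $\alpha$ it increases strictly from $0$ to $\infty$. Hence there is a unique $\alpha(\mu)$ with $\E_Q[q]=1$, and it is continuous in $\mu$. We use this value from now on.

Let $\mathrm dQ'=q\,\mathrm dQ$, $v(\mu)=\Var_Q[r]$ and $\delta=\mu v(\mu)$. The covariance of $q$ and $r$ is $\delta$, so $1=\E_Q[qr]=\E_Q[r]+\delta$. Thus $0\le\delta\le1$ and $v(\mu)\le1/\mu$. Since $\E_Q[r]=(1-\alpha)/\mu$, the function $v$ is continuous. Also $\mathrm dP/\mathrm dQ'=r$, so
\[
\nwj(r)=\KL(P\Vert Q')+\delta,\qquad\chi^2(Q'\Vert Q)=\mu^2v(\mu).
\]

Put $v_0=n(\sigma^2+1/2)$. Suppose that $v(\mu)=v_0$ for some $\mu$. If $\E[\hat I]\ge\nwj(r)$, then Lemma~\ref{lem:shift} with $c=\mu^2v_0=\delta^2/v_0$ gives $\sigma^2>v_0/n-1/2=\sigma^2$, which is impossible. So this $r$ satisfies the first two claims.

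Otherwise, continuity and $v(\mu)\le1/\mu$ imply $v(\mu)<v_0$ for all $\mu$. As $\mu\to0$ we have $\alpha=1-\mu\E_Q[r]\to1$, so $q\to1$ and $r\to r^\star$ pointwise. Fatou's lemma gives $\E_Q[(r^\star)^2]\le v_0+1$. So $r^\star$ satisfies the first two claims.

Finally, on $\{r^\star>0\}$ both $\log r$ and $\log q$ are nondecreasing functions of $\log r^\star$, and their sum is $\log r^\star$. Hence $\log r$ is a $1$-Lipschitz function of $\log r^\star$, and $\Var_P[\log r]\le V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Let $c=2\eps-\sqrt V/2\ge0$. Under $P$,
\[
\log r=\log r^\star-\tfrac12(\log r^\star-I+c)_+ .
\]
Since $\E_P[(\log r^\star-I)_+]=\frac12\E_P|\log r^\star-I|\le\sqrt V/2$, we get $\E_P[\log r]\ge I-\eps$. Also $\E_Q[r]\le1$, so the gap is at most $\eps$.

The display shows that $\log r$ is a $1$-Lipschitz function of $\log r^\star$, so its standard deviation is at most $\sqrt V$. Because $r\le r^\star$, the functions $r_X$ and $r_Y$ take values in $[0,1]$ and have standard deviation at most $1/2$. Finally, $\Var_Q[r]\le\lambda^2\E_Q[r^\star]=\lambda^2$. Lemma~\ref{lem:pairs} gives the result.
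\end{proof}

\subsection{Proofs in Section~\ref{sec:examples}}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
If $\rho\le1/2$, then $I<d$ and the first bound is trivial. Let $\rho>1/2$ and $t=3(1-\rho)/(1+\rho)\in(0,1)$. Independently in each coordinate, write
\[
\frac{X+Y}{\sqrt{2(1+\rho)}}=W+U,\qquad W\sim\mathcal N(0,1-t),\quad U\sim\mathcal N(0,t),
\]
with $W$, $U$ and $X-Y$ independent. Given $W$, the variables $X+Y$ and $X-Y$ are independent with variances $6(1-\rho)$ and $2(1-\rho)$. So $X$ and $Y$ have conditional correlation $1/2$. Summing over coordinates,
\[
I(X;Y\mid W)=\frac d2\log\frac43,\qquad I(W;Z)=-\frac d2\log t,\qquad 2\Delta(W)-I(W;Z)=d\gamma(\rho).
\]
The function $(1-\rho)(1+\rho)^3$ has its unique maximum $27/16$ at $\rho=1/2$. This gives both $\gamma(\rho)>0$ and $I(W;Z)\le2I$. The second bound now follows from \eqref{eq:loose1}.

A Gaussian integral gives $1+\chi^2(\mathcal N(w,t)\Vert\mathcal N(0,1))=(t(2-t))^{-1/2}e^{w^2/(2-t)}$. Since $2-t\ge1$ and $(1-t)/(2-t)\le1/2$, we have $I_2(W;Z)\le I(W;Z)+d/2$. Moreover,
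\[
d\gamma(\rho)=I+\frac d2\log\frac{27}{16}-d\log(1+\rho)\ge I-\frac d2.
\]
Thus $2\Delta(W)-I_2(W;Z)\ge I-d$, and \eqref{eq:loose2} gives the first bound.
\end{proof}

\end{document}
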